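# A Short Convergence Proof for the Reformulation-Linearization Algorithm for Polynomial Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Sherali and Tuncbilek for their branch and bound algorithm based on the Reformulation-Linearization Technique (RLT). The variables range over a bounded box in the nonnegative orthant. The box must not be a single point, a condition that the original statement omits but needs. The proof rests on one inequality: the largest violation of the product identities at a node is at most a constant times the length that branching removes from the box. The violations are therefore summable along every branch, and convergence follows. An example shows the inequality at work on an infinite branch.

**Key words.** Reformulation-linearization, polynomial programs, branch and bound, convergence.

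## 1. Introduction

The subject of this paper is the polynomial program

$$\mathrm{PP}(\Omega):\quad \text{Minimize } \{\phi_0(x): x\in Z\cap\Omega\},$$

where

$$Z=\{x:\ \phi_r(x)\ge\beta_r\ (1\le r\le R_1),\quad \phi_r(x)=\beta_r\ (R_1<r\le R)\}$$

and $\Omega=\{x\in\mathbb R^n: l\le x\le u\}$, with $0\le l_j\le u_j<\infty$. The $\phi_r$ are real polynomials of maximum degree $\delta\ge1$. We assume neither convexity nor feasibility. For a multiset $J$ of indices, $x^J$ denotes the monomial $\prod_{j\in J}x_j$, of degree $|J|$.

Sherali and Tuncbilek (1992) solve PP(Ω) by branch and bound, replacing each monomial by a new variable to obtain a linear relaxation. Their Theorem 1 says that the algorithm either stops at an optimum, or else every accumulation point of the iterates along an infinite branch is optimal. The difficulty is that boxes are cut at the relaxed solution, so they need not shrink to a point.

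The original proof has two parts. First, an induction on polynomial expansions shows that the product identities involving a variable hold exactly when that variable is at one of its bounds. Second, a variable and a monomial that recur infinitely often are selected, and a subsequence is extracted on which the boxes and all the new variables converge. The limit is shown to lie on a face of the limiting box, and the first part is applied to the relaxation over that box.

Later work has extended and corrected this analysis. Dalkiran and Sherali (2013) treat relaxations with fewer constraints, and González-Rodríguez (2022) treats weighted branching rules. We know these two proofs through the accounts of Barros-González et al. (2026) and González-Díaz et al. (2024). The closest recent work is that of Barros-González et al. They show that Lemma 2 of the original paper fails on a box consisting of one point, and they restore it, with the same argument, when some edge has positive length. This also calls for extra care in the original passage to the limit, since nothing there prevents the limiting box from being a point.

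Our proof replaces the exact statement at a bound by an inequality valid throughout the box. The violation for a variable is at most a fixed multiple of its distance to either bound. The inequality holds because the violation is a difference of two numbers lying in one short interval. Branching removes one of those two distances from an edge, so the violations along a branch are bounded by a telescoping sum. We need no recurring variable or monomial, no limiting box or relaxation, and no compactness argument in the space of new variables.

Several ingredients are borrowed. Treating a relaxed solution as a linear functional is standard in the moment approach (see Lasserre, 2002). Cones generated by products of affine factors go back at least to Handelman (1988). Writing a constant as the sum of two opposite bound factors is the device behind Lemma 2 of Sherali and Tuncbilek. For $\delta=2$, our inequality follows from those of McCormick (1976), which appear as (7) in the original paper. That the cut points of nested boxes must approach the boundary is a classical idea in rectangular subdivision (Falk and Soland, 1969; Tuy, 1998). What we add is the direct estimate in every degree and its summation along a branch. No result from these sources is assumed.

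Section 2 defines the relaxation and proves the inequality. Section 3 states the algorithm and proves the theorem. Section 4 works out an example, and Section 5 concludes.

## 2. A Discrepancy Bound for the RLT Relaxation

Let $B=\{x:a\le x\le b\}\subseteq\Omega$ be a box. Its *bound factors* are the polynomials $x_j-a_j$ and $b_j-x_j$. RLT introduces a variable $X_J$ for each monomial $x^J$ of degree at most $\delta$, with $X_\emptyset=1$. Giving values to these variables is the same as choosing a linear functional $L$ on the polynomials of degree at most $\delta$, with $L(1)=1$ and $L(x^J)=X_J$. In this notation the relaxation is

$$
\begin{aligned}
\mathrm{LP}(B):\quad \text{Minimize }\ & L(\phi_0)\\
\text{subject to }\ & L(\phi_r)\ge\beta_r\ \ (1\le r\le R_1),\qquad L(\phi_r)=\beta_r\ \ (R_1<r\le R),\\
& L(f_1\cdots f_\delta)\ge0\ \text{ for all bound factors } f_1,\dots,f_\delta \text{ of } B,
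\end{aligned}
$$

where factors may be repeated. Let $\mathrm{LB}(B)$ be its optimal value, equal to $+\infty$ if it is infeasible. Evaluation at a point of $Z\cap B$ is a feasible functional, so

$$\mathrm{LB}(B)\le\phi_0(y)\qquad\text{for all } y\in Z\cap B. \tag{1}$$

REMARK 1. *Additional Constraints.* We allow LP($B$) to contain finitely many further linear constraints, provided that evaluation at each point of $Z\cap B$ satisfies them. This covers the explicit variable bounds and all the optional products in Remark 1 of Sherali and Tuncbilek. Inequality (1) and the proofs below are unaffected.

The *$x$-iterate* of $L$ is the point $\xi(L)=(L(x_1),\dots,L(x_n))$. The *discrepancies* of $L$ are

$$\theta_j(L)=\max_{1\le|J|\le\delta-1}\big|L(x_jx^J)-L(x_j)L(x^J)\big|,\qquad \theta(L)=\max_j\theta_j(L),$$

where an empty maximum is zero. We fix the constants

$$U=\max\{1,u_1,\dots,u_n\},\qquad M=U^{\delta-1}.$$

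LEMMA 1. *Suppose that $B\subseteq\Omega$ is not a single point and that $L$ is feasible for* LP($B$). *Then $0\le L(x^J)\le U^{|J|}$ for $|J|\le\delta$, and for every $j$,*

$$\theta_j(L)\le M\min\{L(x_j)-a_j,\ b_j-L(x_j)\}. \tag{2}$$

*Proof.* Let $C$ be the set of nonnegative linear combinations of the bound factors of $B$, and choose $t$ with $a_t<b_t$. Then $C$ contains

$$1=\frac{(x_t-a_t)+(b_t-x_t)}{b_t-a_t},\qquad x_j=(x_j-a_j)+a_j\cdot1,\qquad U-x_j=(b_j-x_j)+(U-b_j)\cdot1 .$$

The functional $L$ is nonnegative on every product of at most $\delta$ members of $C$: pad the product to length $\delta$ with factors $1$, and multiply out. Hence, if $g$ is a product of at most $\delta-1$ members of $C$, then $L(gx_i)\ge0$ and $L(g(U-x_i))\ge0$ for each $i$. That is,

$$0\le L(gx_i)\le U\,L(g). \tag{3}$$

Applying (3) once for each index in $J$, starting from $g=1$, gives the first claim.

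Now let $f$ be $x_j-a_j$ or $b_j-x_j$, so that $L(f)\ge0$, and let $1\le|J|\le\delta-1$. Starting instead from $g=f$ shows that $L(fx^J)$ lies in the interval $[0,ML(f)]$. By the first claim, so does $L(f)L(x^J)$. The constant term of $f$ cancels in the difference of these two numbers, so

$$\big|L(x_jx^J)-L(x_j)L(x^J)\big|=\big|L(fx^J)-L(f)L(x^J)\big|\le M\,L(f).$$

The two choices of $f$ give (2). □

In particular, $\xi(L)\in B$. Moreover, the feasible set of LP($B$) is bounded, so the optimum is attained whenever that set is nonempty.

LEMMA 2. *Let $L_k$ be linear functionals with $L_k(1)=1$. If $\theta(L_k)\to0$ and $\xi(L_k)\to\bar x$, then $L_k(\phi)\to\phi(\bar x)$ for every polynomial $\phi$ of degree at most $\delta$.*

*Proof.* By linearity it suffices to treat monomials. The claim holds in degrees $0$ and $1$. If it holds for $x^J$ with $1\le|J|\le\delta-1$, then it holds for $x_jx^J$, because $L_k(x_jx^J)$ is within $\theta(L_k)$ of $L_k(x_j)L_k(x^J)$. □

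Taking a constant sequence shows that if $\theta(L)=0$, then $L$ is evaluation at $\xi(L)$.

## 3. Convergence of the Branch and Bound Algorithm

The following is the algorithm of Sherali and Tuncbilek in our notation. It keeps a list of active boxes and an incumbent of value $\nu^*$. To *process* a box $B$, solve LP($B$) and, if it is feasible, record any optimal solution $L_B$. If $\theta(L_B)=0$ and $\mathrm{LB}(B)<\nu^*$, make $\xi(L_B)$ the incumbent and set $\nu^*=\mathrm{LB}(B)$. Ties are broken arbitrarily throughout.

*Step 0: Initialization.* Start with no incumbent, $\nu^*=+\infty$, and $\Omega$ as the only active box. Process $\Omega$.

*Step 1: Fathoming.* Discard every active box $B$ with $\mathrm{LB}(B)\ge\nu^*$. Stop if no active box remains.

*Step 2: Node Selection.* Select an active box $B$ with the least value of $\mathrm{LB}(B)$.

*Step 3: Partitioning.* Choose $p$ with $\theta_p(L_B)=\theta(L_B)$. Replace $B$ in the list by its two children

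$$B\cap\{x:x_p\le L_B(x_p)\}\qquad\text{and}\qquad B\cap\{x:x_p\ge L_B(x_p)\}.$$

*Step 4: Bounding.* Process both children and return to Step 1.

Suppose that $\Omega$ is not a single point. A box with $\theta(L_B)=0$ has $\mathrm{LB}(B)\ge\nu^*$ once it is processed, so it is never selected. Thus $\theta_p(L_B)>0$ in Step 3, and (2) gives $a_p<L_B(x_p)<b_p$. Neither child is then a single point, so Lemma 1 applies at every node. By the observation after Lemma 2, every incumbent is feasible for PP(Ω) and has objective value $\nu^*$.

THEOREM 1 (Convergence Result). *Suppose that $\Omega$ is not a single point. If the algorithm stops, then the incumbent solves* PP(Ω), *or there is no incumbent and* PP(Ω) *is infeasible. Otherwise, let $\Omega=B_0\supset B_1\supset\cdots$ be any infinite branch of the tree, and write $L_k=L_{B_k}$. Then*

$$\sum_{k=0}^\infty\theta(L_k)\le M\sum_{j=1}^n(u_j-l_j), \tag{4}$$

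*and every accumulation point of the iterates $\xi(L_k)$ solves* PP(Ω).

*Proof.* At all times the active and discarded boxes cover $\Omega$. Every discarded box has $\mathrm{LB}\ge\nu^*$, since $\nu^*$ never increases. If the algorithm stops, (1) therefore gives $\nu^*\le\phi_0(y)$ for all $y\in Z\cap\Omega$. This proves the first assertion.

Now consider an infinite branch. When $B_k$ was selected, its bound was least among the active boxes and was below $\nu^*$. It was thus least among all the boxes of the cover, and (1) gives

$$L_k(\phi_0)\le\phi_0(y)\qquad\text{for all } y\in Z\cap\Omega. \tag{5}$$

Let $w_k$ be the sum of the $n$ edge lengths of $B_k$. Passing to $B_{k+1}$ shortens the edge $[a_p,b_p]$ by either $L_k(x_p)-a_p$ or $b_p-L_k(x_p)$. In both cases (2) yields

$$\theta(L_k)=\theta_p(L_k)\le M\,(w_k-w_{k+1}). \tag{6}$$

Summing over $k$ proves (4), and so $\theta(L_k)\to0$.

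Finally, let $\xi(L_k)\to\bar x$ along a subsequence. Then $\bar x\in\Omega$, and by Lemma 2, $L_k(\phi_r)\to\phi_r(\bar x)$ along that subsequence for $r=0,\dots,R$. The constraints on $L_k(\phi_r)$ give $\bar x\in Z$, and (5) shows that $\bar x$ is optimal. □

REMARK 2. *The Single-Point Box.* The hypothesis on $\Omega$ cannot be dropped. Barros-González et al. (2026) give a one-point box whose relaxation is unbounded. The conclusion can also fail when every relaxation has an optimum. Minimize $x^3$ subject to $x^2\ge1$ over $\Omega=\{0\}$. The relaxation, with the variable bounds included, reads $L(x)=L(x^3)=0$ and $L(x^2)\ge1$. Hence $\theta\ge1$ and both children equal their parent, so the algorithm runs forever with the infeasible iterate $0$. A problem on a one-point box is of course settled by evaluating the polynomials at that point.

REMARK 3. *Other Branching Rules.* Convergence persists if Step 3 only ensures $\theta_p\ge c\,\theta$ for a fixed $c>0$; one replaces $M$ by $M/c$ in (4) and (6). It also persists if the discrepancies are restricted to products $x_jx^J$ that divide a monomial of the problem, as in Remark 3 of Sherali and Tuncbilek. Indeed, (2) still holds, and the induction in Lemma 2 can be run over those divisors, which suffices for $\phi_0,\dots,\phi_R$.

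REMARK 4. *A Bound on the Number of Stages.* Inequality (2) also gives a finite estimate. Let $\varepsilon>0$, and suppose that the first $m$ selected boxes all have $\theta\ge\varepsilon$. By (2), each of the $m$ cuts leaves both children an edge of length at least $\varepsilon/M$ in the direction cut. So $\Omega$ is divided into $m+1$ nonoverlapping boxes whose $j$th edges have length at least $\min\{u_j-l_j,\varepsilon/M\}$. Comparing volumes in the coordinates with $l_j<u_j$ gives

$$m+1\le\prod_{j=1}^n\max\{1,\ M(u_j-l_j)/\varepsilon\}.$$

## 4. An Illustrative Example

Consider the problem

$$\text{Minimize }\{-x:\ x^2\le2,\ 0\le x\le2\},$$

for which $\delta=2$ and $M=2$. On a box $[0,b]$ with $\sqrt2<b\le2$, write $\xi=L(x)$ and $X=L(x^2)$. The relaxation maximizes $\xi$ subject to

$$X\ge0,\qquad X\le b\xi,\qquad 2b\xi-b^2\le X\le2 .$$

Its unique solution is $X=2$ and $\xi=b'$, where $b'=(b^2+2)/(2b)$ lies strictly between $\sqrt2$ and $b$. The discrepancy is $\theta=b'^2-2=(b-b')^2$.

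The child $[b',b]$ is discarded, because its bound factor constraints force $X\ge2b'\xi-b'^2\ge b'^2>2$. The tree therefore has one infinite branch $B_k=[0,b_k]$, where

$$b_0=2,\qquad b_1=\tfrac32,\qquad b_2=\tfrac{17}{12},\qquad b_3=\tfrac{577}{408},\qquad\dots$$

is Heron's sequence for $\sqrt2$. No iterate is feasible, and the boxes decrease to $[0,\sqrt2]$ rather than to a point. Inequality (6) reads

$$(b_k-b_{k+1})^2\le2\,(b_k-b_{k+1}).$$

The discrepancies are thus summable, and the iterates $\xi(L_k)=b_{k+1}$ tend to the optimum $\sqrt2$.

## 5. Conclusions and Further Considerations

On any initial box other than a single point, the RLT algorithm converges because a discrepancy of size $\theta$ forces a cut that removes length at least $\theta/M$, and a branch has only a finite length to lose. The bound factor products enter only through Lemma 1. The same proof therefore applies to any valid relaxation that retains the linearized constraints, attains its optimum when feasible, and satisfies (2) with a constant independent of the node. For filtered relaxations such as those of Dalkiran and Sherali (2013), the examples of Barros-González et al. (2026) show that further conditions on fixed variables are needed. We have not treated that case.
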